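\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathrm F}
\newcommand{\Hh}{\mathcal H^1}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Classification of the Piecewise Constant Images Preserved by Total Scaled-Gradient Variation and Mean Curvature Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total scaled-gradient variation (TSGV) and the mean curvature model are valued for preserving edges, contrast and corners. In two dimensions, the known proofs of these properties compare the image only with prescribed transition profiles. We admit all competitors and determine exactly which periodic piecewise constant images are returned unchanged for some finite fidelity parameter $\lambda$. A necessary condition is that the constraint surface of the bilinear decomposition lie above a cone. Under this condition, the mean curvature model preserves an image if and only if its edges are disjoint closed $C^{1,1}$ curves and each region is brighter than all its neighbors or darker than all of them. TSGV, which contains the Weingarten map model, preserves precisely the alternating patterns of straight stripes. Thus neither model preserves an image with a corner, and TSGV does not preserve a disk. Replacing its Frobenius norm by the nuclear norm restores the exact recovery of every $C^{1,1}$ shape. We also find the exact order of the $L^2$ error of every global minimizer. For TSGV it is $\lambda^{-3/4}$ on smooth curved edges and $\lambda^{-2/3}$ in the presence of corners. For the other two models, corners give an error of order $\lambda^{-1}$.
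\end{abstract}

\noindent\textbf{Key words.} total scaled-gradient variation, mean curvature, cone constraint, exact recovery, calibration

\smallskip
\noindent\textbf{MSC codes.} 49J45, 49Q20, 68U10, 94A08

\section{Introduction}

High-order and curvature-based regularizers were brought into image restoration to correct the defects of total variation \cite{ROF}, which lowers contrast, rounds corners and produces staircases. Prominent examples are the mean curvature (MC) model \cite{ZC}, the Weingarten map model \cite{ZLD} and the total scaled-gradient variation (TSGV) \cite{Wu}. Su, Wu, Chang and Liu \cite{SWCL} recently rewrote TSGV through a bilinear decomposition, in which the scaling function becomes a constraint surface such as a cone or a hemisphere. They obtained a convergent algorithm and argued, by an expansion at large gradients, that the cone is better suited to edges and corners.

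In this paper we determine what the minimizers of these models preserve. We study the energy
\begin{equation}\label{model}
E(u)=R(u)+\frac\lambda2\int_\Omega(u-f)^2\,dx,\qquad
R(u)=\int_\Omega\N\big(\nabla(\psi(|\nabla u|)\nabla u)\big)\,dx,
\end{equation}
with periodic boundary conditions. Here $f$ is the image, $\lambda>0$, and $\psi$ is a scaling function such as $\psi_j(s)=(b+s^j)^{-1/j}$ with $b>0$ and $j\ge1$. The Frobenius norm $\N=\|\cdot\|_\F$ gives TSGV, and with $\psi_2$ it gives the Weingarten map regularizer. The choice $\N=|\tr(\cdot)|$ with $\psi_2$ gives the MC model. We also consider the nuclear norm $\N=\|\cdot\|_*$, which has been used for the unscaled Hessian in \cite{LWU}.

The existing analyses restrict the competitors. Zhu and Chan \cite{ZC} compare model shapes with families of smooth transition profiles. Zhong, Liu and Duan \cite{ZLD} prove that a disk minimizes a majorant of the Weingarten energy among radial profiles, and they leave the existence of minimizers open. Results of the same kind for TSGV, under assumptions on $\psi$, are given in \cite{Wu}; see the account in \cite[Section 1]{Su}. The most general geometry appears in the work of Su \cite{Su} on the related Gauss-map variation. It covers piecewise $C^2$ boundaries, again within a prescribed class of profiles. In one dimension, Dal Maso, Fonseca, Leoni and Morini \cite{DFLM} computed the relaxation of a closely related functional without such restrictions. We know of no earlier result that decides whether even a disk is a global minimizer of \eqref{model}.

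The restriction matters. Let $f$ be a bright disk $G$ centered at the origin, and add the shallow dome $-t|x|^2/2$ on $G$. To first order in $t$, the dome lowers the cost of the edge by $2t\psi(0)|G|$ and costs $\N(I)\,t\psi(0)|G|$ in the interior. The fidelity term is $O(t^2)$. Since $\|I\|_\F=\sqrt2<2$, TSGV gains by bending the plateau, however large $\lambda$ is. For the trace and the nuclear norm, $\N(I)=2$ and the gain disappears.

The contributions of this work are the following.
\begin{itemize}
\item We classify the piecewise constant images preserved by TSGV and by the MC model, assuming no regularity of the image and no structure of the competitors (Theorem~\ref{main}). TSGV preserves only alternating stripes. The MC model preserves exactly the alternating images with $C^{1,1}$ edges.
\item We identify the role of the cone. These images are preserved if and only if the constraint surface of \cite{SWCL} lies above a cone, so $\psi_1$ is the borderline scaling function.
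\item We show that the nuclear norm repairs TSGV. With this norm and the cone condition, a two-valued image is preserved if and only if its edges are disjoint closed $C^{1,1}$ curves.
\item For alternating images with piecewise $C^2$ edges that are not preserved, we prove matching upper and lower bounds on the error of every global minimizer (Theorem~\ref{rates}).
\end{itemize}

Our positive results adapt the vector field argument of Chan and Esedo\=glu \cite{CE} for the TV-$L^1$ model. We combine it with test functions that depend on $u$, in the spirit of the calibrations of \cite{ABD}. The compactness argument uses the truncation method of \cite{BG}. Beyond standard facts on $BV$ functions \cite{AFP}, we rely on a density theorem \cite{BCG} and a regularity theorem \cite{CLM} for partitions, both stated where they are used.

The paper proceeds as follows. Section~\ref{sec:model} fixes the setting and proves that solutions exist. Section~\ref{sec:edges} estimates the cost of an edge. Section~\ref{sec:lower} derives global lower bounds under the cone condition. Section~\ref{sec:class} proves the classification, Section~\ref{sec:rates} gives the error rates, and Section~\ref{sec:concl} concludes.

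\section{The TSGV-based model and its solutions}\label{sec:model}

Let $\Omega=\mathbb R^2/\mathbb Z^2$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Positive constants $c,C$ may depend on $\psi$ and $f$, but not on $u$ or $\lambda$. We assume throughout that $\psi\in C^1([0,\infty))$ is positive and that
\[
\rho(s):=s\psi(s)\quad\text{is concave, strictly increasing, and tends to $1$ as $s\to\infty$.}
\]
Every $\psi_j$ satisfies this assumption. It implies that $\psi$ is nonincreasing and that
\begin{equation}\label{psi}
0<\rho'(s)\le\psi(s)\le\frac C{1+s},\qquad |\psi'(s)|\le\frac C{(1+s)^2}.
\end{equation}
The map $\Phi(p)=\psi(|p|)p$ is $C^1$, with $D\Phi(0)=\psi(0)I$ and
\begin{equation}\label{DPhi}
D\Phi(p)=\rho'(|p|)\,e\otimes e+\psi(|p|)(I-e\otimes e),\qquad e=p/|p|.
\end{equation}
We write $n=\Phi(\nabla u)$. The bilinear decomposition of \cite{SWCL} reads
\begin{equation}\label{bilinear}
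(\nabla u,\beta)=q\,(n,n_3),\qquad q=1/\psi(|\nabla u|)\ge\beta:=1/\psi(0).
\end{equation}
The point $(n,n_3)$ lies on a surface of revolution, which is the cone $|n|+n_3=1$ for $\psi_1$ and the upper unit hemisphere for $\psi_2$. We say that the \emph{cone condition} holds if
\begin{equation}\label{cone}
\kappa:=\sup_{s\ge0}s\,(1-\rho(s))<\infty .
\end{equation}
Since $n_3=\beta\rho(s)/s$ at $s=|\nabla u|$, this says that $n_3\ge c(1-|n|)$ on the surface for some $c>0$. It holds for every $\psi_j$. For $\rho(s)=1-(1+s)^{-\alpha}$ it holds exactly when $\alpha\ge1$, and $\alpha=1$ is the cone itself.

The function $\N$ is always $\|\cdot\|_\F$, $\|\cdot\|_*$ or $|\tr(\cdot)|$. For a matrix $A$, a vector $p$ and a unit vector $\nu$,
\[
|\tr A|\le\|A\|_*\le\sqrt2\|A\|_\F,\qquad \|A\|_\F\le\|A\|_*,\qquad |p\cdot\nu|\le\N(p\otimes\nu)\le|p| .
\]
Let $E_*$ be the infimum of $E$ over $C^\infty(\Omega)$. By mollification it is also the infimum over $W^{2,1}(\Omega)$.

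\begin{definition}
A \emph{solution} of \eqref{model} is an $L^1$ limit of smooth functions $u_k$ with $E(u_k)\to E_*$. An image $f\in L^2(\Omega)$ is \emph{preserved} if, for some $\lambda>0$, it is a solution of \eqref{model} with datum $f$.
\end{definition}

Equivalently, the solutions are the global minimizers of the $L^1$ lower semicontinuous envelope of $E$.

\begin{lemma}\label{exist}
For smooth $u$, $t\in\mathbb R$ and $M>0$,
\begin{equation}\label{trunc}
\int_{\{|u-t|<M\}}|\nabla u|\,\rho(|\nabla u|)\le\sqrt2\,M R(u).
\end{equation}
For every $f\in L^2(\Omega)$ and $\lambda>0$, a solution exists.
\end{lemma}
\begin{proof}
Let $T_M$ be the truncation to $[-M,M]$. The left side of \eqref{trunc} equals $-\int T_M(u-t)\dv n$, which gives the inequality. Since $s\le1+s\rho(s)/\rho(1)$, the truncations $T_Mu_k$ of a minimizing sequence are bounded in $W^{1,1}$ for each $M$. Also $\|u_k-T_Mu_k\|_{L^1}\le\|u_k\|^2/M$, and $\|u_k\|$ is bounded. Hence the sequence is relatively compact in $L^1$.
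\end{proof}

We call $f$ \emph{piecewise constant} if it is measurable, is not constant, and takes finitely many values. If $f\in BV$, then $J_f$ is its jump set, $\nu_f$ is the unit normal pointing to the brighter side, and $L(f)=\Hh(J_f)$. Otherwise we put $L(f)=\infty$.

\begin{definition}
A piecewise constant image is \emph{alternating} if $J_f$ is a finite union of disjoint simple closed Lipschitz curves (the \emph{edges}), and each component of $\Omega\setminus J_f$ (a \emph{region}) is either brighter than all adjacent regions or darker than all of them. It is an \emph{alternating stripe pattern} if, in addition, all edges are straight.
\end{definition}

For a two-valued image the condition on brightness is automatic. By \emph{piecewise $C^2$ edges} we mean edges made of finitely many compact $C^2$ arcs that meet at angles in $(0,2\pi)$. A \emph{corner} is a meeting point where the angle is not $\pi$.

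\section{Asymptotic analysis of the energy near edges}\label{sec:edges}

We first show that an edge costs at least twice its length along every approximating sequence. The cone condition is not needed in this section.

\begin{lemma}\label{liminf}
If $f$ is piecewise constant and smooth functions $u_k$ converge to $f$ in $L^1$, then $\liminf R(u_k)\ge2L(f)$.
\end{lemma}
\begin{proof}
We may assume that $R(u_k)$ has a finite limit and that the measures $\N(\nabla n_k)\,dx$ converge weakly to some $\mu$. By \eqref{trunc}, $f\in BV$. Applying \eqref{trunc} at each value $t$ of $f$ gives
\[
|\{|\nabla u_k|>s\}|\le|\{|u_k-f|\ge M\}|+\frac{CM\sup_kR(u_k)}{s\rho(s)}\qquad(s,M>0).
\]
Hence $\nabla u_k\to0$ in measure, and $n_k\to0$ in $L^1$.

Let $\theta$ be smooth and nondecreasing from $-1$ to $1$, with $\theta'$ supported strictly between two consecutive values of $f$. Then $w_k=\theta(u_k)\to2\chi_G-1$ for a superlevel set $G$ of $f$. For every smooth vector field $X$,
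\begin{equation}\label{loc}
\int|n_k|\,X\cdot\nabla w_k\le\int|X|\,\N(\nabla n_k)+C_X\int|n_k| .
\end{equation}
For the two norms, this follows by integrating by parts and using $|\nabla|n_k||\le\N(\nabla n_k)$. For the trace, first use $|n_k|X\cdot\nabla w_k\le|X|\,n_k\cdot\nabla w_k$ and then integrate by parts.

By \eqref{trunc}, $\int|\nabla w_k|$ is bounded. For every $s>0$,
\[
\int(1-|n_k|)|\nabla w_k|\le s\int\theta'(u_k)+(1-\rho(s))\int|\nabla w_k| .
\]
Letting $k\to\infty$ and then $s\to\infty$ shows that the left side tends to $0$. Thus \eqref{loc} yields $2\int X\cdot dD\chi_G\le\int|X|\,d\mu$, that is, $\mu\ge2|D\chi_G|$. The reduced boundaries of the superlevel sets cover $\Hh$-almost all of $J_f$, so $\mu(\Omega)\ge2L(f)$.
\end{proof}

To build competitors we need the cost of an edge next to a sloping surface. For $p\in\mathbb R^2$ and $|\nu|=1$, define
\[
g(p,\nu)=\int_0^\infty\N\big(D\Phi(p+t\nu)\nu\otimes\nu\big)\,dt,\qquad p_\tau=|p\cdot\nu^\perp| .
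\]

\begin{lemma}\label{cost}
The function $g$ is continuous and $g\le2+\pi$. Uniformly for $p$ in bounded sets,
\begin{equation}\label{gexp}
g(p,\nu)=1-\Phi(p)\cdot\nu+o(p_\tau)\qquad\text{as }p_\tau\to0 .
\end{equation}
The remainder vanishes if $p_\tau=0$ or if $\N=|\tr(\cdot)|$.
\end{lemma}
\begin{proof}
The number $g(p,\nu)$ is at most the length of the curve $t\mapsto\Phi(p+t\nu)$ in the unit disk. Its modulus has at most two monotone pieces, and its argument turns by at most $\pi$. Hence $g\le2+\pi$.

Write $D\Phi(p+t\nu)\nu=A_1\nu+A_2\nu^\perp$ and $s=|p+t\nu|$. By \eqref{DPhi},
\begin{equation}\label{AB}
\rho'(s)\le A_1\le\rho'(s)+\psi(s)\min\{1,p_\tau^2/s^2\},\qquad |A_2|\le p_\tau|\psi'(s)| .
\end{equation}
For $|p|\le K$, the integrand of $g$ is therefore dominated by the integrable function $\rho'((t-K)_+)+C_K(1+t)^{-2}$. This gives continuity. Next, $\int_0^\infty A_1\,dt=1-\Phi(p)\cdot\nu$. For the trace the integrand equals $A_1$. For the norms it exceeds $A_1$ by at most
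\[
\min\{|A_2|,A_2^2/A_1\}\le C_K\,p_\tau\min\{(1+t)^{-2},\,p_\tau/\rho'(K+t)\},
\]
and dominated convergence gives \eqref{gexp}.
\end{proof}

We call $v=\sum_{i=1}^I v_i\chi_{P_i}$ \emph{admissible} if the sets $P_i$ partition $\Omega$ and have finite perimeter, and $v_1<\dots<v_I$ belong to $C^2(\Omega)$. For such $v$, let $v^\pm$ be the functions $v_i$ on the two sides of $J_v$, and set
\[
\widehat R(v)=\sum_i\int_{P_i}\N\big(\nabla\Phi(\nabla v_i)\big)\,dx+\int_{J_v}\big(g(\nabla v^+,\nu_v)+g(\nabla v^-,\nu_v)\big)\,d\Hh .
\]
If $v$ is piecewise constant, then $\widehat R(v)=2L(v)$.

\begin{lemma}\label{limsup}
For every $f\in L^2(\Omega)$ and every admissible $v$, we have $E_*\le\widehat R(v)+\frac\lambda2\|v-f\|^2$.
\end{lemma}
\begin{proof}
\emph{A single interface.} Let $v^-<v^+$ be $C^2$ near a segment or a circle $\Gamma$. Let $z$ be the signed distance to $\Gamma$, positive on the side of $v^+$, and put $\nu=\nabla z$ and $h=v^+-v^-$. Fix a smooth $\zeta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\zeta''>0$ on $(-1,0)$, $\zeta''<0$ on $(0,1)$ and $\zeta'(0)=1$. The function $u_\varepsilon=v^-+\zeta(z/\varepsilon)h$ satisfies
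\[
\nabla u_\varepsilon=\nabla v^-+\zeta\nabla h+\varepsilon^{-1}\zeta'h\,\nu,\qquad
\nabla^2u_\varepsilon=\varepsilon^{-2}\zeta''h\,\nu\otimes\nu+O(1+\varepsilon^{-1}\zeta').
\]
By \eqref{psi}, $|D\Phi(\nabla u_\varepsilon)|=O(1/(1+\varepsilon^{-1}\zeta'))$. So the error term contributes $O(\varepsilon)$ to the energy of the layer $|z|<\varepsilon$.

For the main term, consider the normal through $y\in\Gamma$, and for $-\varepsilon<z<0$ substitute $t=\varepsilon^{-1}\zeta'(z/\varepsilon)h(y)$. For fixed $t$ we have $z/\varepsilon\to-1$, so $\nabla u_\varepsilon\to\nabla v^-(y)+t\nu$. The tangential component of $\nabla u_\varepsilon$ is bounded, and $|\nabla u_\varepsilon|\ge t/2-O(1)$. Hence \eqref{AB} supplies an integrable majorant, and the energy of this half layer tends to $\int_\Gamma g(\nabla v^-,\nu)$. In the same way the other half gives $\int_\Gamma g(\nabla v^+,\nu)$.

\emph{Polygonal partitions.} Smooth all interfaces as above outside the disks of radius $\eta/2$ around the vertices. Multiply by a cutoff that vanishes on these disks and equals $1$ outside the disks of radius $2\eta/3$. This gives a $C^2$ function that is bounded independently of $\varepsilon$ and $\eta$. Replace it by a fixed larger constant in the disks of radius $\eta$, and smooth the new circular interfaces in much thinner layers. Since $g\le2+\pi$, the circles cost $O(\eta)$, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the lemma in this case.

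\emph{General partitions.} By \cite{BCG}, a finite partition of a bounded Lipschitz domain into sets of finite perimeter is a limit of polygonal partitions, in the sense that the maps $(\chi_{P_1},\dots,\chi_{P_I})$ converge strictly in $BV$. Apply this in a period square whose boundary meets $J_v$ in a null set. Traces are continuous under strict convergence \cite[Theorem 3.88]{AFP}, so the convergence is also strict on $\Omega$. By Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP}, the values of $\widehat R$ converge.
\end{proof}

\section{Global energy estimates under the cone condition}\label{sec:lower}

In this section $\kappa<\infty$, the image $f$ is alternating, $L=L(f)$, and $u$ is an arbitrary smooth function. Let $G$ be the union of the regions that are brighter than their neighbors. Then $\partial G=J_f$, and $\nu_f$ is the inner normal of $G$. There are $m\in C^\infty(\Omega)$ and $a\in(0,1]$ such that
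\begin{equation}\label{sep}
f\ge m+2a\ \text{ in }G,\qquad f\le m-2a\ \text{ outside }G .
\end{equation}
Indeed, a constant $m$ works near each point, and these constants can be glued by a partition of unity. We put
\[
B=\{|u-f|>a\},\qquad \delta(u)=\big\|\min\{|u-f|,1\}\big\|,\qquad\text{so that }|B|\le\delta(u)^2/a^2 .
\]

\subsection{A calibration inequality}

\begin{lemma}\label{calib}
Let $X\in W^{1,1}(\Omega;\mathbb R^2)$ satisfy $|X|\le1$ and have trace $\nu_f$ on $\partial G$. Then
\begin{align}
\int|\dv n|&\ge2L-C\int_B(1+|\dv X|),\label{cal1}\\
\int|X|\,\|\nabla n\|_\F&\ge2L-C\int_B(1+|\dv X|)-\int|n|\,|\dv X| .\label{cal2}
\end{align}
\end{lemma}
\begin{proof}
Let $\theta$ be smooth and nondecreasing, with $\theta(t)=\pm1$ for $\pm t\ge a$, and put $w=\theta(u-m)$. Outside $B$ we have $w=2\chi_G-1$ and $\theta'(u-m)=0$. By the divergence theorem,
\[
\int X\cdot\nabla w=-\int w\dv X\ge2L-2\int_B|\dv X| .
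\]
The cone condition says that $(1-|n|)|\nabla u|\le\kappa$. Therefore
\begin{align*}
n\cdot\nabla w&\ge\theta'(u-m)\,(|\nabla u|-\kappa-|\nabla m|)\ge X\cdot\nabla w-C\chi_B,\\
|n|\,X\cdot\nabla w&\ge X\cdot\nabla w-\theta'(u-m)\,(\kappa+|\nabla m|)\ge X\cdot\nabla w-C\chi_B .
\end{align*}
Integrate both left sides by parts and use $|w|\le1$.
\end{proof}

Suppose now that the edges are piecewise $C^2$. Let $d$ be the distance to $J_f$. Let $r$ be the distance to the set of corners, with $r\equiv1$ if there are none. Then $d\le r\le1$. As there are no cusps, there is $c_0\in(0,1)$ such that the signed distance $\bar d$, positive in $G$, has a bounded Hessian on $\{d<c_0r\}$. For stripes this Hessian is zero. Define
\[
\omega=\begin{cases}d^2&\text{for a stripe pattern},\\ d^2/r^2+d&\text{otherwise},\end{cases}
\qquad X=\big(1-4c_0^{-2}\omega\big)_+\nabla\bar d .
\]
The field $X$ is supported in $\{d\le c_0r/2\}$. Since $|\nabla\omega|\le4\omega/d$ and $\omega\le2$, we have
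\begin{equation}\label{Xprop}
|\nabla X|\le C\,\omega/d\le C/r,\qquad 1-|X|\ge\omega/2 .
\end{equation}
Thus Lemma~\ref{calib} applies to $X$. Rearranging $B$ into a disk around each corner gives
\begin{equation}\label{Berr}
\int_B(1+|\dv X|)\le C\int_B\frac1r\le C|B|^{1/2}\le C\delta(u).
\end{equation}

\subsection{Estimates for the Frobenius norm}

The last term of \eqref{cal2} is controlled by a nonlinear interpolation inequality, which rests on the bound $q\ge\beta$ in \eqref{bilinear}.

\begin{lemma}\label{interp}
For every square $Q$ of side $l\le1$ and every $t\in\mathbb R$,
\[
\int_Q|n|\le Cl\int_Q\|\nabla n\|_\F+\frac Cl\int_Q\min\{|u-t|,1\}.
\]
\end{lemma}
\begin{proof}
Let $\bar n$ be the mean of $n$ on $Q$, and let $V=\int_Q\|\nabla n\|_\F$. Poincar\'e's inequality gives $\int_Q|n-\bar n|\le ClV$, so it suffices to bound $l^2|\bar n|$. We may assume that $l|\bar n|>KV$, where $K$ is a large absolute constant.

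Consider the concentric square of side $l/2$ with one side parallel to $\bar n$, and slice it into segments $S$ parallel to $\bar n$. On each of them,
\[
\sup_S|n-\bar n|\le\int_S\|\nabla n\|_\F+\frac2l\int_S|n-\bar n| .
\]
The average of the right side over the segments is at most $CV/l\le C|\bar n|/K$. Hence $|n-\bar n|\le|\bar n|/2$ throughout at least half of the segments. By \eqref{bilinear}, $u$ increases along such a segment at a rate of at least $\beta|\bar n|/2$. So $|u-t|\ge\beta|\bar n|l/16$ on at least half of it. Since $|\bar n|l\le1$, we obtain $\int_Q\min\{|u-t|,1\}\ge c|\bar n|l^3$.
\end{proof}

\begin{lemma}\label{weighted}
Let $\N=\|\cdot\|_\F$, and let the edges be piecewise $C^2$. Then
\[
R(u)\ge2L+\frac14\int\omega\|\nabla n\|_\F-C\delta(u)^\gamma,
\]
where $\gamma=1$ for a stripe pattern, $\gamma=2/3$ for any other image without corners, and $\gamma=1/2$ if there are corners.
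\end{lemma}
\begin{proof}
Write $\delta=\delta(u)\in(0,1]$. By \eqref{cal2}, \eqref{Xprop} and \eqref{Berr},
\begin{equation}\label{w1}
R(u)\ge2L+\frac12\int\omega\|\nabla n\|_\F-C\delta-C\int\frac\omega d|n| .
\end{equation}
Let $0<\ell\le1$. The set $\{d<\ell\}$ contributes at most $C\ell$ to the last integral. To see this, note that it has area $O(\ell)$. Moreover, the term $d/r^2$ integrates to $O(\ell)$ on $\{r<\ell\}$, and to $O(2^{-k}\ell)$ on $\{d<\ell,\ 2^k\ell\le r<2^{k+1}\ell\}$ for $k\ge0$.

For small $\eta>0$, subdivide a Whitney decomposition of $\Omega\setminus J_f$ into squares whose sides are comparable to $\eta d$. On each square $f$ is constant, and $d$, $r$ and $\omega$ vary by bounded factors. The squares that meet $\{d\ge\ell\}$ lie in $\{d>\ell/2\}$. Applying Lemma~\ref{interp} to them and summing with the weights $\omega/d$ gives
\[
\int_{\{d\ge\ell\}}\frac\omega d|n|\le C\eta\int\omega\|\nabla n\|_\F+\frac{C\delta}\eta\,\Big\|\frac\omega{d^2}\Big\|_{L^2(\{d>\ell/2\})} .
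\]
Fix $\eta$ so that the first term uses at most half of the positive integral in \eqref{w1}. The last norm is at most $1$, $C\ell^{-1/2}$ and $C\ell^{-1}$ in the three cases. Take $\ell=\delta^\gamma$.
\end{proof}

For stripes the loss can be improved from linear to quadratic. The proof uses the symmetry of the Hessian to penalize any tilting of the edge.

\begin{proposition}\label{stripes}
Let $\N=\|\cdot\|_\F$, and let $f$ be an alternating stripe pattern. Then $R(u)\ge2L-C\|u-f\|^2$.
\end{proposition}
\begin{proof}
We may assume that $R(u)\le2L$. Lemma~\ref{weighted} then gives $\int d^2\|\nabla n\|_\F\le C\|u-f\|$. Let $U$ be the union of the middle thirds of the stripes, and cover it by finitely many squares at positive distance from the edges. Lemma~\ref{interp} and the embedding $W^{1,1}\subset L^2$ on these squares give
\begin{equation}\label{nL2}
\|n\|_{L^2(U)}\le C\|u-f\| .
\end{equation}

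The edges are closed and so have rational slope. After passing to a finite cover and rotating, we may assume that the torus is rectangular and the edges are vertical. Fix a horizontal circle, put $\varepsilon=\int(u-f)^2dx_1$ on it, and choose on it one point $z_i$ in the middle third of each stripe. We claim that
\begin{equation}\label{slice}
\int_{z_i}^{z_{i+1}}\|\nabla n\|_\F\,dx_1\ge2\mp\big(n_1(z_i)+n_1(z_{i+1})\big)-C\big(\varepsilon+|n(z_i)|^2+|n(z_{i+1})|^2\big),
\end{equation}
with the upper sign at a rising edge and the lower sign at a falling edge. Changing the signs of $u$ and $f$, we need only treat a rising edge, of height $h$ and located at $x_1=0$. We may assume that $\varepsilon$ is small and that $|n(z_i)|,|n(z_{i+1})|<1/2$. Otherwise the right side is negative for large $C$.

Let $s$ be the maximum of $\partial_1u$ on $[z_i,z_{i+1}]$, attained at $z^*$. Let $t_0$ be a third of the least stripe width. For $0<t<t_0$,
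\[
|u-f|(t)+|u-f|(-t)\ge h-2st .
\]
If $s\le h/(4t_0)$, this forces $\varepsilon\ge h^2t_0/8$, which we have excluded. So we can integrate the square over $0<t<h/(4s)$, and we get $\varepsilon\ge h^3/(32s)$. The vector $n^*=n(z^*)$ therefore satisfies
\[
n_1^*>0,\qquad |n^*|\ge\rho(s)\ge1-\kappa/s\ge1-C\varepsilon>1/2 .
\]
Let $z$ be $z_i$ or $z_{i+1}$, and put $\mu=n(z)$. To prove \eqref{slice}, it suffices to show that the integral of $\|\nabla n\|_\F$ between $z$ and $z^*$ is at least $|n^*|-\mu_1-C|\mu|^2$.

Move from $z$ toward $z^*$, and stop at the first point where $|n|=1/2$. There $n=e/2$ and $\nabla u=s_0e$, where $e=(e_1,e_2)$ is a unit vector and $s_0=\rho^{-1}(1/2)$. Up to this point, \eqref{DPhi} gives
\[
|\partial_2n|\ge\rho'(s_0)|\partial_2\nabla u|\ge\rho'(s_0)|\partial_1\partial_2u| .
\]
So $\|\nabla n\|_\F$ dominates the speed of the curve $x_1\mapsto(n,\rho'(s_0)\partial_2u)$ in $\mathbb R^3$. Also $|\nabla u(z)|\le2s_0|\mu|$. The first part of the path thus costs at least
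\[
\Big(|e/2-\mu|^2+\rho'(s_0)^2\,|s_0e_2-\partial_2u(z)|^2\Big)^{1/2}\ge\frac12-\mu\cdot e+ce_2^2-C|\mu|^2 ,
\]
where we used that both terms under the root are bounded. With $e^*=n^*/|n^*|$, the rest of the path costs at least
\[
(n^*-e/2)\cdot e^*=|n^*|-\frac12+\frac14|e-e^*|^2 .
\]
Since $e^*_1>0$, we have $|e-(1,0)|\le2(|e_2|+|e-e^*|)$. This is clear if $e_1\ge0$. If $e_1<0$, it follows from $1\le|e_2|+|e_1|\le|e_2|+|e-e^*|$. The total cost is therefore at least
\[
|n^*|-\mu\cdot e+c|e-(1,0)|^2-C|\mu|^2\ge|n^*|-\mu_1-C'|\mu|^2 ,
\]
which proves \eqref{slice}.

Sum \eqref{slice} over $i$. Rising and falling edges alternate, so the linear terms cancel. Average over the points $z_i$, integrate in $x_2$, and apply \eqref{nL2}.
\end{proof}

\section{Classification of the preserved images}\label{sec:class}

We now derive necessary conditions. In the next four lemmas, $f$ is a piecewise constant image that is preserved with parameter $\lambda$. By Lemmas~\ref{liminf} and~\ref{limsup}, $f\in BV$ and
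\begin{equation}\label{compare}
2L(f)\le E_*\le\widehat R(v)+\frac\lambda2\|v-f\|^2\qquad\text{for every admissible }v .
\end{equation}

\begin{lemma}\label{network}
Up to a null set, $J_f$ is a finite union of $C^{1,1}$ arcs and closed curves. They meet only at endpoints, in threes, at angles of $120^\circ$. For every level set $P=\{f=t_0\}$ and every $\varphi\in C^2(\Omega)$,
\begin{equation}\label{firstvar}
\Big|\int_{\partial P}\nabla\varphi\cdot\nu_f\,d\Hh\Big|\le\int_P\N(\nabla^2\varphi)\,dx .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{compare} to functions $v\in BV$ whose values are among those of $f$. This gives
\[
L(f)\le\Hh(J_v)+\Lambda\,|\{v\ne f\}|,\qquad \Lambda=\lambda(\operatorname{osc}f)^2/4 .
\]
Hence the level sets, lifted to the plane, form a $(\Lambda,r_0)$-minimizing cluster for some $r_0>0$. This means that no change inside a disk of radius less than $r_0$ shortens the interfaces by more than $\Lambda$ times the changed area. The interfaces of such a cluster form a locally finite family of $C^{1,1}$ curves, which meet only at endpoints, in threes, at $120^\circ$ \cite[Theorem 5.2]{CLM}. This proves the first claim.

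For small $|t|$ the function $v=f+t\varphi\chi_P$ is admissible. By $D\Phi(0)=\psi(0)I$ and \eqref{gexp},
\begin{equation}\label{expansion}
\widehat R(v)=2L(f)+\psi(0)\Big(|t|\int_P\N(\nabla^2\varphi)-t\int_{\partial P}\nabla\varphi\cdot\nu_f\Big)+o(t).
\end{equation}
The fidelity term in \eqref{compare} is $O(t^2)$, and \eqref{firstvar} follows.
\end{proof}

The three sectors at a junction are pairwise adjacent, so they carry three different values.

\begin{lemma}\label{necF}
If $\N=\|\cdot\|_\F$, then $f$ is an alternating stripe pattern.
\end{lemma}
\begin{proof}
Suppose that a level set $P$ has a boundary point, taken as the origin, with the following two properties in a disk $D_{r_1}$ of radius $r_1$ around it. First, $P\cap D_{r_1}\subset\{x_2\ge kx_1^2\}$ for some $k>0$, in suitable orthonormal coordinates. Second, $\nu_f$ is the inner normal of $P$ on all of $\partial P\cap D_{r_1}$, or the outer normal on all of it. We may assume that $r_1\le1/k$. Put
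\begin{equation}\label{cap}
\varphi(x)=\big(\eta-x_2+\tfrac k4|x|^2\big)_+^3 .
\end{equation}
On $\overline P\cap D_{r_1}$ we have $\frac k4|x|^2\le x_2/2$, so there $\varphi$ vanishes unless $kx_1^2\le x_2<2\eta$. For small $\eta>0$ we can therefore cut $\varphi$ off inside $D_{r_1}$ without changing it near $\overline P\cap D_{r_1}$. By the divergence theorem, the left side of \eqref{firstvar} equals $\int_P\Delta\varphi$. The function \eqref{cap} is convex, so $\|\nabla^2\varphi\|_\F\le\Delta\varphi$ on $P$. The inequality is strict near the origin, where the Hessian is positive definite. This contradicts \eqref{firstvar}.

At a junction, the brightest sector would have both properties. If a $C^{1,1}$ edge is not straight, its curvature exists and is nonzero at some point, and one of the two adjacent level sets would have both properties there. Hence the edges are disjoint closed straight lines, and so they are parallel.

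Finally, suppose that a stripe has one brighter and one darker neighbor. Then $\nu_f$ is the same vector $\nu$ on both of its sides. Take $\varphi=x\cdot\nu$ near this stripe and $\varphi=0$ near the rest of its level set. This contradicts \eqref{firstvar}.
\end{proof}

\begin{lemma}\label{necT}
If $\N=|\tr(\cdot)|$, then $f$ is alternating with $C^{1,1}$ edges.
\end{lemma}
\begin{proof}
Let $P$ be a level set, taken to be open. By \eqref{firstvar} and the Hahn--Banach theorem, there is $\sigma\in L^\infty(P)$ with
\[
\int_{\partial P}\nabla\varphi\cdot\nu_f\,d\Hh=\int_P\sigma\,\Delta\varphi\,dx\qquad\text{for all }\varphi\in C^2(\Omega).
\]
In particular $\sigma$ is harmonic in $P$. Take a small disk around a point of $\partial P$ that is not a junction. Let $\epsilon=1$ if $\nu_f$ is the outer normal of $P$ there, and $\epsilon=-1$ otherwise. By the divergence theorem, $(\sigma-\epsilon)\chi_P$ is weakly harmonic in the disk. It vanishes on one side of the edge, so it vanishes identically. By analyticity, $\sigma\equiv\epsilon$ on the whole adjacent component of $P$.

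Thus $\epsilon$ is the same on all boundary arcs of a region. In other words, each region is brighter than all its neighbors or darker than all of them. At a junction, the sector with the intermediate value would violate this. So there are no junctions.
\end{proof}

\begin{lemma}\label{necC}
If the edges of $f$ are disjoint closed $C^{1,1}$ curves, then $\kappa<\infty$.
\end{lemma}
\begin{proof}
Near an edge with values $f^-<f^+$, let $h=f^+-f^-$, and let $z\in W^{2,\infty}$ be the signed distance. For large $s$, replace $f$ near each edge by $u=f^-+h\zeta(sz/h)$, with $\zeta$ as in the proof of Lemma~\ref{limsup}. Then $n=\rho(s\zeta')\nabla z$ and
\[
\nabla n=\partial_z\big[\rho(s\zeta')\big]\,\nabla z\otimes\nabla z+\rho(s\zeta')\nabla^2z .
\]
The layers have width $O(1/s)$, and $\rho(s\zeta')$ has total variation $2\rho(s)$ across each of them. Hence $R(u)\le2\rho(s)L(f)+C/s$ and $\|u-f\|^2\le C/s$. Since $2L(f)\le E_*\le E(u)$, we get $s(1-\rho(s))\le C(1+\lambda)$ for all large $s$.
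\end{proof}

Combining these lemmas with Section~\ref{sec:lower} gives the main result.

\begin{theorem}\label{main}
Let $f$ be a piecewise constant image.
\begin{enumerate}
\item For the Frobenius norm, $f$ is preserved if and only if $\kappa<\infty$ and $f$ is an alternating stripe pattern.
\item For the trace, $f$ is preserved if and only if $\kappa<\infty$ and $f$ is alternating with $C^{1,1}$ edges.
\item For the nuclear norm, the conditions in item 2 are sufficient. They are also necessary if $f$ takes two values.
\end{enumerate}
Whenever the stated conditions hold, there is $\lambda_0$ such that
\begin{equation}\label{quad}
R(u)\ge2L(f)-\frac{\lambda_0}2\|u-f\|^2\qquad\text{for all }u\in C^\infty(\Omega).
\end{equation}
For $\lambda>\lambda_0$, every minimizing sequence then converges to $f$ in $L^2$, and $f$ is the only solution.
\end{theorem}
\begin{proof}
Necessity follows from Lemmas~\ref{network}--\ref{necC}. For item 3, note that a two-valued image has no junctions.

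In item 1, inequality \eqref{quad} is Proposition~\ref{stripes}. In items 2 and 3, the normal $\nu_f$ is Lipschitz and extends to a Lipschitz field $X$ with $|X|\le1$. Then \eqref{cal1} gives $R(u)\ge\int|\dv n|\ge2L(f)-C|B|$, which implies \eqref{quad}. In all cases $E_*\le2L(f)$ by Lemma~\ref{limsup}. Hence $E(u)\ge E_*+\frac{\lambda-\lambda_0}2\|u-f\|^2$ for smooth $u$, and the last claim follows.
\end{proof}

\begin{remark}[Cone and sphere]
Let $f=h\chi_G$ with $h>0$ and $\partial G\in C^{1,1}$, and let $\N$ be the trace or the nuclear norm. In the proof of Lemma~\ref{calib}, take $w=\theta(u)$ with $\theta(0)=-1$ and $\theta'(t)=24h^{-3}(\min\{t,h-t\})_+^2$. Then $\theta'(u)\le24h^{-3}(u-f)^2$ and $|w-\theta(f)|\le8h^{-2}(u-f)^2$. So \eqref{quad} holds with
\[
\lambda_0=48\kappa/h^3+16\|\dv X\|_\infty/h^2 .
\]
Across a straight edge, a ramp of slope $s$ costs $2\rho(s)+\lambda h^3/(24s)$ per unit length; compare the profile estimates in \cite{ZC}. Preservation of stripes therefore requires $\lambda h^3\ge48s(1-\rho(s))$ for every ramp that fits between the edges.

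We have $\kappa=\beta=b$ for the cone and $\kappa\approx0.30\beta=0.30\sqrt b$ for the sphere. At equal $\beta$, the sphere has the smaller $\kappa$. At the common value $b=10^{-3}$ used in \cite{SWCL}, the order is reversed, by a factor of about $9.5$.
\end{remark}

\begin{remark}[Noise]
Let $f$ satisfy \eqref{quad}, and take the datum $f+\xi$ with $\xi\in L^2$ and $\lambda>\lambda_0$. Comparing \eqref{quad} with $E_*\le2L(f)+\frac\lambda2\|\xi\|^2$ shows that every solution satisfies $\|u-f\|\le\frac{2\lambda}{\lambda-\lambda_0}\|\xi\|$. Thus the error vanishes with the noise at fixed $\lambda$.
\end{remark}

\begin{remark}[Shaded images]
Let $\N$ be the trace, $\kappa<\infty$ and $\partial G\in C^{1,1}$. Let $f$ equal $v_2$ in $G$ and $v_1$ outside, where $v_1<v_2$ belong to $C^2(\Omega)$. Assume that $\dv\Phi(\nabla v_2)\le0$ in $G$ and $\dv\Phi(\nabla v_1)\ge0$ outside $G$; this includes affine shading. Lemma~\ref{cost} and the divergence theorem give $\widehat R(f)=2\Hh(\partial G)$. The proof of \eqref{cal1} uses only \eqref{sep}, which holds for a smooth $m$ close to $(v_1+v_2)/2$. Hence $f$ is again the only solution for large $\lambda$.
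\end{remark}

\section{Error analysis for curved edges and corners}\label{sec:rates}

We finally measure how far the solutions are from an image that is not preserved. Let $\kappa<\infty$, let $f$ be alternating with piecewise $C^2$ edges, and write $L=L(f)$. Theorem~\ref{main} gives exact recovery except in the following cases, to each of which we attach an exponent $\gamma$:
\begin{enumerate}
\item[(a)] trace or nuclear norm, with at least one corner: $\gamma=1$;
\item[(b)] Frobenius norm, with at least one corner: $\gamma=1/2$;
\item[(c)] Frobenius norm, with no corner and some edge not straight: $\gamma=2/3$.
\end{enumerate}
By \eqref{cal1}, \eqref{Berr} and Lemma~\ref{weighted}, in each case
\begin{equation}\label{lowgamma}
R(u)\ge2L-C\delta(u)^\gamma\qquad\text{for all smooth }u .
\end{equation}
These exponents are sharp.

\begin{lemma}\label{compet}
In each of the cases (a)--(c), for every small $\ell>0$ there is an admissible $v$ with $\widehat R(v)\le2L-c\ell$ and $\|v-f\|\le C\ell^{1/\gamma}$.
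\end{lemma}
\begin{proof}
\emph{Case (a).} Cut off a corner along the chord joining the two edge points at distance $\ell$ from it. This shortens the edge by at least $c\ell$ and changes $f$ on an area $O(\ell^2)$.

\emph{Case (b).} Place a corner at the origin. Let $P$ be the adjacent level set whose tangent sector $W$ has opening less than $\pi$, and orient $\partial W$ by the limit $\nu$ of $\nu_f$. The construction \eqref{cap} gives a compactly supported $\varphi$ with $\int_W\|\nabla^2\varphi\|_\F<|\int_{\partial W}\nabla\varphi\cdot\nu|$. As in \eqref{expansion}, we can fix a small $t\ne0$ such that
\[
A:=\int_W\|\nabla\Phi(t\nabla\varphi)\|_\F+\int_{\partial W}\big(g(t\nabla\varphi,\nu)-1\big)<0 .
\]
Put $v=f+\ell t\varphi(x/\ell)\chi_P$. The two arcs of $\partial P/\ell$ converge locally in $C^1$ to the sides of $W$, and $g$ is continuous. Hence $(\widehat R(v)-2L)/\ell\to A$. Also $\|v-f\|\le C\ell^2$.

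\emph{Case (c).} Choose a $C^2$ piece of an edge with nonzero curvature. After a rigid motion, and a change of sign of $f$ if needed, the bright side is locally $P=\{x_2>y(x_1)\}$, where $y''\ge c$ for $|x_1|\le2t_0$. For small $\ell$, the function $y_\ell=y+\ell(t_0^2-x_1^2)$ is uniformly convex. Let $z$ be the distance to its epigraph, and define
\[
Z=\{|x_1|<t_0,\ y<x_2<y_\ell\},\qquad v=f-\ell^{-2}z^3\chi_Z .
\]
Near $\overline Z$, the function $z^3$ is $C^2$ and vanishes on $P\setminus Z$. Since $z\le C\ell$ on $Z$, the function $v$ is admissible, and $\|v-f\|\le C\ell^{3/2}$.

In $Z$, the field $n=\Phi(\nabla v)$ equals $-\rho(3z^2/\ell^2)\nabla z$. So $-\nabla n$ is symmetric, with the nonnegative eigenvalues
\[
k_1=6z\ell^{-2}\rho'(3z^2/\ell^2),\qquad k_2=\rho(3z^2/\ell^2)\,\Delta z .
\]
Here $\Delta z\ge c$, since it is the curvature of a nearby parallel curve. On a subset of $Z$ of area at least $c\ell$, the ratio $z/\ell$ is bounded below, and there $k_1,k_2\ge c$. We use $(k_1^2+k_2^2)^{1/2}\le k_1+k_2-\frac12\min\{k_1,k_2\}$ and the fact that $n=0$ on the upper boundary of $Z$. This gives
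\[
\int_Z\|\nabla n\|_\F\le-\int_Z\dv n-c\ell=\int_{\partial Z\cap J_f}n\cdot\nu_f\,d\Hh-c\ell .
\]
On $\partial Z\cap J_f$, the angle between $-\nabla z$ and $\nu_f$ is $O(\ell)$. Thus $\nabla v^+$ is bounded and has tangential component $O(\ell)$. By \eqref{gexp}, $g(\nabla v^+,\nu_f)=1-n\cdot\nu_f+o(\ell)$ there. Adding the two contributions gives $\widehat R(v)\le2L-c\ell+o(\ell)$.
\end{proof}

\begin{theorem}\label{rates}
Let $\kappa<\infty$, and let $f$ be alternating with piecewise $C^2$ edges. For all large $\lambda$ and every solution $u$, the error $\|u-f\|$ lies between two positive constant multiples of the entry in the following table.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & stripes & curved edges, no corners & at least one corner\\
\midrule
Frobenius norm & $0$ & $\lambda^{-3/4}$ & $\lambda^{-2/3}$\\
trace or nuclear norm & $0$ & $0$ & $\lambda^{-1}$\\
\bottomrule
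\end{tabular}
\end{center}
In case (a), moreover, $|u-f|\ge a$ on a set of area at least $c\lambda^{-2}$ lying within distance $C/\lambda$ of the corners. Here $a$ is the constant in \eqref{sep}.
\end{theorem}
\begin{proof}
The zero entries are given by Theorem~\ref{main}. In the other cases, Lemmas~\ref{limsup} and~\ref{compet} give $E_*\le2L-c\ell+C\lambda\ell^{2/\gamma}$. Taking for $\ell$ a small multiple of $\lambda^{-\gamma/(2-\gamma)}$, we obtain
\begin{equation}\label{Eup}
E_*\le2L-c\lambda^{-\gamma/(2-\gamma)} .
\end{equation}
Let $u_k$ be a minimizing sequence that converges to $u$ in $L^1$ and almost everywhere. Then $\delta(u_k)\to\delta(u)\le\|u-f\|$. By \eqref{lowgamma}, Fatou's lemma and \eqref{Eup},
\[
\frac\lambda2\|u-f\|^2+c\lambda^{-\gamma/(2-\gamma)}\le C\|u-f\|^\gamma .
\]
Dropping one term on the left at a time shows that $\|u-f\|$ is bounded above and below by multiples of $\lambda^{-1/(2-\gamma)}$.

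In case (a), let $B_k=\{|u_k-f|>a\}$. By \eqref{cal1} and the rearrangement used in \eqref{Berr},
\[
E(u_k)\ge2L-\int_{B_k}\Big(\frac Cr-\frac{\lambda a^2}2\Big)\ge2L-C\,\big|B_k\cap\{r<C'/\lambda\}\big|^{1/2} .
\]
Compare this with \eqref{Eup} and let $k\to\infty$. Since $\limsup\chi_{B_k}\le\chi_{\{|u-f|\ge a\}}$ almost everywhere, the last claim follows.
\end{proof}

\begin{remark}
For an image with $C^{1,1}$ edges and a Lipschitz field $X$ as above, total variation satisfies $|Du|(\Omega)\ge|Df|(\Omega)-\|\dv X\|\,\|u-f\|$. The model of \cite{ROF} therefore has error $O(\lambda^{-1})$. On smooth curved edges, TSGV thus approaches clean data more slowly in $\lambda$ than total variation does.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the piecewise constant images that are global minimizers of TSGV and of the MC model. The scaling function enters the answer only through the cone condition. The matrix norm decides whether an image with curved edges can be preserved: the Frobenius norm bends the adjacent plateaus, while the trace and the nuclear norm reproduce every $C^{1,1}$ shape exactly. No scaling function in our class makes any of the three models preserve a shape with a corner, and we have found the exact order of the resulting error.

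These results concern the continuous periodic problem. They leave open the full classification for the nuclear norm with three or more gray levels, and the corresponding questions on a fixed pixel grid. They also suggest adapting the algorithm of \cite{SWCL} to the nuclear norm, since the bilinear decomposition and its constraint sets do not depend on $\N$.

\end{document}
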